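# A Direct Proof of the Lagrangian Saddle Point Theorem for Concave Programs under Slater's Condition

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main result of Hurwicz's paper /3/, his Theorem 3: if a concave program has a point at which the constraint function lies in the interior of the constraint cone, then every solution is part of a saddle point of the Lagrangian. The converse, his Theorem 4, is then deduced for closed cones with interior. Sec. 5 explains why the other two existence theorems of /3/ are not taken up.

The proof rests on one inequality, required on a subspace of the constraint space. On the zero subspace it says that the given point solves the program. On the whole space it says that we have a multiplier. We pass from one to the other by the classical device of adding a dimension at a time. Only Zorn's lemma is quoted; no separation, Hahn–Banach, minimax or subdifferentiability theorem is used. The theorems and the device are old, and what I offer is the shorter route. Its antecedents are given in 2.3, and it is compared with other proofs in sec. 4.

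## 1. Terminology and notation

All spaces are real. $X^+$ is a convex subset of a linear space $X$. $Z$ is a linear topological space, and $Z^+\subseteq Z$ is a convex cone containing $0$. For elements of $Z$, both $z'\leqq z''$ and $z''\geqq z'$ mean $z''-z'\in Z^+$. This relation is reflexive and transitive, and it is preserved by non-negative linear combinations. We write $z^*\geqq0$ when $z^*$ is a continuous linear functional on $Z$ that is non-negative on $Z^+$.

A function $g:X^+\to Z$ is *concave* if

$$\theta g(x_1)+(1-\theta)g(x_2)\leqq g(\theta x_1+(1-\theta)x_2)\qquad(x_1,x_2\in X^+,\ 0\le\theta\le1).$$

Concavity of $f:X^+\to\mathbb R$ has its usual meaning. A point $x\in X^+$ is *feasible* if $g(x)\geqq0$. A feasible point is *maximal* if no feasible point gives $f$ a larger value.

The Lagrangian is $\phi(x,z^*)=f(x)+z^*[g(x)]$. A pair $x^0\in X^+$, $z_0^*\geqq0$ is a *non-negative saddle point* if

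$$\phi(x,z_0^*)\le\phi(x^0,z_0^*)\le\phi(x^0,z^*)\qquad\text{for all }x\in X^+,\ z^*\geqq0.$$

Hurwicz's setting is the special case in which $X$ and $Z$ are Banach spaces, $X^+$ is a cone, $Z^+$ is closed, and $f,g$ are continuous.

## 2. Scalar maximization: from maximal points to saddle points

**2.1 Theorem 1.** *Let $f$ and $g$ be concave, and let $g(x')$ be interior to $Z^+$ for some $x'\in X^+$ (Slater's condition). If $\bar x$ is maximal, there is a $z_0^*\geqq0$ such that*

$$\phi(x,z_0^*)\le f(\bar x)\le\phi(\bar x,z^*)\qquad\text{for all }x\in X^+,\ z^*\geqq0.\tag{1}$$

*In particular, $(\bar x,z_0^*)$ is a non-negative saddle point.*

**2.2 Proof.** Subtracting a constant from $f$, we may assume $f(\bar x)=0$.

(a) Call a linear functional $p$ on a linear subspace $W\subseteq Z$ *admissible* if

$$f(x)+p(w)\le0\qquad\text{whenever }x\in X^+,\ w\in W,\ w\leqq g(x).\tag{2}$$

The zero functional on $\{0\}$ is admissible because $\bar x$ is maximal. The union of a non-empty chain of admissible functionals, ordered by extension, is admissible. By Zorn's lemma, some admissible $p:W\to\mathbb R$ has no proper admissible extension.

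(b) We show that $W=Z$. Suppose $u\in Z\setminus W$, and consider all pairs of numbers

$$(t,r)=\bigl(t,\ f(x)+p(w)\bigr)\qquad\text{with }x\in X^+,\ w\in W,\ w+tu\leqq g(x).$$

Both signs of $t$ occur, since $tu\leqq g(x')$ for small $|t|$.

Take two pairs with $t_1>0>t_2$, arising from $(x_1,w_1)$ and $(x_2,w_2)$. Choose $\theta\in(0,1)$ with $\theta t_1+(1-\theta)t_2=0$, and put $(x,w)=\theta(x_1,w_1)+(1-\theta)(x_2,w_2)$. The terms in $u$ cancel, so $w\leqq g(x)$ by the concavity of $g$. The concavity of $f$ and (2) then give

$$\theta r_1+(1-\theta)r_2\le f(x)+p(w)\le0.$$

Dividing by $\theta t_1=-(1-\theta)t_2>0$, we get $r_1/t_1\le r_2/t_2$.

Hence $c=\sup\{r/t:t>0\}$ is finite, and $r\le ct$ for every pair with $t\ne0$. For $t=0$ the same inequality holds by (2). Thus $w+tu\mapsto p(w)-ct$ is a proper admissible extension of $p$, a contradiction.

(c) If $z\geqq0$, then $-z\leqq g(\bar x)$, so (2) gives $p(z)\ge0$. Consequently $|p|\le p[g(x')]$ on $\{z:g(x')\pm z\geqq0\}$. This set is a neighborhood of $0$, so $p$ is continuous. Put $z_0^*=p$.

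The left inequality of (1) is (2) with $w=g(x)$. The right one holds because $g(\bar x)\geqq0$. Finally, (1) with $x=\bar x$ and $z^*=z_0^*$ gives $\phi(\bar x,z_0^*)=f(\bar x)$. ∎

**2.3** In finite dimensions the saddle point theorem is due to Kuhn and Tucker, /5/, and, under the present interiority condition, to Slater, /13/. Its extension beyond Banach spaces was announced in /3/ and carried out in /4/, so the generality of Theorem 1 is not new.

Placing a constant between two families of quotients, as in (b), is the method of Helly, Hahn and Banach (see /10/, Theorem 3.2), and of M. Riesz, /8/, for non-negative functionals. Extension, sandwich and multiplier theorems for convex relations are studied by Borwein, /2/, and Zălinescu, /14/. The conclusion of (b) is an instance of such extension theorems, and I claim no new extension principle.

Among proofs of the multiplier theorem itself, the closest I know is that of Basu, Martin and Ryan (/1/, Theorem 5.2). They also avoid separation and cancel a variable between inequalities of opposite sign. They treat finitely many constraints in $\mathbb R^n$, by way of a duality theory for semi-infinite linear programs built on Fourier–Motzkin elimination.

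The economy of 2.2 comes from running the extension on condition (2) itself. Because (2) allows every $w\leqq g(x)$, it carries the maximality of $\bar x$, the sign of the multiplier and the Lagrangian inequality together.

## 3. Scalar maximization: from saddle points to maximal points

**3.1 Theorem 2.** *Let $Z^+$ be closed and have an interior point. If $(x^0,z_0^*)$ is a non-negative saddle point, then $x^0$ is maximal.*

**3.2** The feasibility of $x^0$ is usually obtained by a second separation argument. Here Theorem 1 supplies it.

**Proof.** Put $a=g(x^0)$. The inequality $\phi(x^0,z_0^*)\le\phi(x^0,z_0^*+z^*)$ shows that $z^*(a)\ge0$ for every $z^*\geqq0$.

Let $e$ be interior to $Z^+$, and consider the problem of maximizing $-s$ over the reals $s\ge0$ with $a+se\geqq0$. For large $s$ the point $a+se=s(e+a/s)$ is interior to $Z^+$. Since $Z^+$ is closed, there is a least feasible value $\bar s$. Apply Theorem 1 to this problem, and take $s=0$ in the left inequality of (1). We obtain a $z^*\geqq0$ with $z^*(a)\le-\bar s$. Hence $\bar s=0$, so $x^0$ is feasible.

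For any feasible $x$,

$$f(x)\le\phi(x,z_0^*)\le\phi(x^0,z_0^*)\le\phi(x^0,0)=f(x^0).\qquad∎$$

## 4. Comparison of proofs: direct extension versus reduction

**4.1** The proofs known to me that cover Hurwicz's Theorem 3 in full reduce it to some form of the Hahn–Banach theorem. They are of three kinds.

(i) *Separation* (/4/; /6/, Chapter 8). The separation theorem is derived from Hahn–Banach by means of the Minkowski functional. One then builds two convex sets in $\mathbb R\times Z$, checks that one has a non-empty interior missing the other, and separates them. After the signs are determined, a further argument from Slater's condition shows that the coefficient of $f$ is not zero, so that one may divide by it.

(ii) *The value function* (/9/). One shows that $v(z)=\sup\{f(x):x\in X^+,\ z\leqq g(x)\}$ is concave, nowhere $+\infty$, and bounded below near $0$. One then invokes the theorem that such a function has a continuous supergradient at $0$, which is itself proved from separation or Hahn–Banach.

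(iii) *Sublinear functionals* (Simons, /11/, /12/; compare /7/). An auxiliary functional is defined as an infimum over the points of the program and a scale parameter. It is shown to be finite, subadditive and positively homogeneous, and Hahn–Banach is applied to it. These steps may be packaged as a Mazur–Orlicz or Hahn–Banach–Lagrange theorem, which must then be applied to the program.

Each of these consists of an extension argument, inside the quoted theorem, together with a reduction to that theorem. In 2.2 the reduction is gone. There are no sets to separate, no value function and no sublinear majorant. The coefficient of $f$ is $1$ throughout, so no degenerate multiplier has to be excluded. The concavity of each of $f$ and $g$ is used once.

If the separation or Hahn–Banach theorem is granted free of charge, (i) and (iii) can also be written briefly. The saving claimed here is in the complete argument: 2.2 is about as long as the textbook proof of Hahn–Banach alone, and it replaces both that proof and the reduction.

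**4.2** The work that remains cannot simply be dropped, because Hurwicz's Theorem 3 contains the norm-preserving extension theorem. Implications of this kind are well known; here is the verification.

Let $F$ be a closed subspace of a Banach space $E$, and let $h$ be a linear functional of norm $1$ on $F$. Take

$$X=X^+=\mathbb R\times F,\qquad Z=\mathbb R\times E,\qquad Z^+=\{(s,y):s\ge\|y\|\}.$$

Let $g$ be the inclusion and $f(s,y)=-s-h(y)$. The origin is maximal, and $g(1,0)$ is interior to $Z^+$. Write the multiplier as $z_0^*(s,y)=\alpha s+k(y)$. The linear functional $\phi(\cdot,z_0^*)$ is non-positive on $X$, hence zero, so $\alpha=1$ and $k$ extends $h$. Since $z_0^*$ is non-negative at $(\|y\|,\pm y)$, we have $\|k\|\le1$.

Thus any proof of the saddle point theorem from first principles also proves this form of Hahn–Banach. When $Z$ has finite dimension $m$, Zorn's lemma is unnecessary in 2.2, since $m$ applications of the construction in (b) produce the multiplier.

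## 5. Vectorial and differentiable problems

**5.0** Hurwicz presents /3/ as a preliminary summary and warns that some hypotheses may be missing. Besides Theorem 3, the result named in his title, he states two other existence theorems. Both do need further hypotheses, as the following examples of familiar type show.

**5.1** Theorem 1 of /3/ asserts that a vectorially maximal point of a concave program with compact feasible set maximizes $y^*[f(x)]$ for some strictly positive $y^*$. Take $X=Z=\mathbb R$ and $Y=\mathbb R^2$ with the usual cones, $f(x)=(x,-x^2)$ and $g(x)=1-x$. The feasible set is $[0,1]$, and $0$ is maximal because $f(x)\geqq f(0)$ forces $x=0$. But for any $\alpha,\beta>0$ we have $\alpha x-\beta x^2>0$ for small $x>0$. So no such $y^*$ exists.

**5.2** Theorem 5 of /3/ asserts first-order conditions under a regular convexity hypothesis which, as worded there, involves only the differential of $g$. Take $Z=\mathbb R$ with the usual cone, and

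$$X^+=\Bigl\{x\in\mathbb R^3:x_3\ge\sqrt{x_1^2+x_2^2}\Bigr\},\qquad f(x)=x_2,\qquad g(x)=x_1-x_3.$$

Feasibility forces $x_2=0$, so the origin is maximal. Line segments verify the constraint qualification, and the set $G^*$ of /3/ is a closed ray, hence regularly convex. The first conclusion, applied to the increments $x-\bar x$, would give a $\lambda\ge0$ with $x_2+\lambda(x_1-x_3)\le0$ on $X^+$. This fails at $(\cos s,\sin s,1)$ for small $s>0$.

## References

/1/ Basu, A., Martin, K., and Ryan, C. T., "Projection: A Unified Approach to Semi-Infinite Linear Programs and Duality in Convex Programming", arXiv:1304.3030.

/2/ Borwein, J. M., "A Lagrange Multiplier Theorem and a Sandwich Theorem for Convex Relations", Mathematica Scandinavica, Vol. 48, 1981, pp. 189–204.

/3/ Hurwicz, L., "Lagrangian Saddle Points in Banach Spaces (Summary of results)", Cowles Commission Discussion Paper, Mathematics No. 418, 1953.

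/4/ Hurwicz, L., "Programming in Linear Spaces", in Arrow, Hurwicz and Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

/5/ Kuhn, H. W., and Tucker, A. W., "Nonlinear Programming", *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951, pp. 481–492.

/6/ Luenberger, D. G., *Optimization by Vector Space Methods*, Wiley, 1969.

/7/ Montiel López, P., and Ruiz Galán, M., "Revisiting the Hahn–Banach Theorem and Nonlinear Infinite Programming", arXiv:1610.00885.

/8/ Riesz, M., "Sur le problème des moments. Troisième note", Arkiv för Matematik, Astronomi och Fysik, Vol. 17, 1923.

/9/ Rockafellar, R. T., *Conjugate Duality and Optimization*, SIAM, 1974.

/10/ Rudin, W., *Functional Analysis*, McGraw-Hill, 1973.

/11/ Simons, S., "The Hahn–Banach–Lagrange Theorem", Optimization, Vol. 56, 2007, pp. 149–169.

/12/ Simons, S., "The Asymmetric Sandwich Theorem", arXiv:1108.5604.

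/13/ Slater, M., "Lagrange Multipliers Revisited", Cowles Commission Discussion Paper, Mathematics No. 403, 1950.

/14/ Zălinescu, C., "Hahn–Banach Extension Theorems for Multifunctions Revisited", Mathematical Methods of Operations Research, Vol. 68, 2008, pp. 493–508.
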